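# Variable Selection for Varying-Coefficient Models When Subjects Are Chosen by Their Response Curves

Claude

*Autonomous unpublished manuscript*

Running Title: Variable Selection under Response-Dependent Inclusion

**SUMMARY:**

Time-course studies often analyze only the subjects whose response curves look interesting. This destroys the independence of errors and covariates on which regularized least squares relies. We study variable selection when inclusion is governed by an arbitrary unknown function of the response curve that keeps at least a fixed fraction $\alpha\le 1/2$ of the population. The curves are observed at $J$ common times, and the errors are Gaussian with unknown covariance. The $p$ covariates are bounded and satisfy second and fourth moment conditions, and at most $s$ of them are relevant. We construct a group SCAD procedure that swaps responses between subjects, and give conditions for its oracle property. The difficulty of the problem turns out to *increase* with the signal strength $\Delta$, the largest Mahalanobis distance between two mean curves. Suppose that there are $n$ included subjects with time-independent covariates, that $s,J\to\infty$ with $sJ\log p=n^{o(1)}$, and that $\Delta\ge1$ with $\Delta^2/(2\log n)\to\tau$. For $\tau<1$ the minimax effect size for exact selection is $n^{-(1-\tau)/2+o(1)}$, and our procedure attains it. For $\tau>1$ it is bounded away from zero.

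*Key words and phrases:* Functional response, Minimax rate, Phase transition, Regularized estimation, Truncated regression.

## 1. Introduction

Varying-coefficient models (Hastie and Tibshirani, 1993) describe how the effects of covariates on a repeatedly measured response change over time. When all subjects are measured at the same times, the model is

$$y(t_j)=\beta_0(t_j)+\sum_{k=1}^p x_k(t_j)\beta_k(t_j)+\varepsilon(t_j),\qquad j=1,\dots,J, \tag{1.1}$$

with errors independent of the covariates. Wang and Li (2007) used a group version (gSCAD) of the penalty of Fan and Li (2001) to find $S=\{k\ge1:\beta_k\ne0\}$, and proved an oracle property for a random sample of subjects. Their application, however, is not a random sample. It consists of 297 out of 6178 yeast genes, chosen as cell-cycle regulated on the basis of the same expression curves that serve as responses. Among subjects chosen in this way, errors and covariates are generally dependent. We ask when $S$ can still be recovered if a subject with response vector $y$ is included with an unknown probability $w(y)$ and only the included subjects are analyzed.

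For random samples, the theory has since been extended considerably (Wang *et al.*, 2008; Wei *et al.*, 2011; Klopp and Pensky, 2015; Fan and Reimherr, 2017; Law and Ritov, 2021). Work on truncated regression has treated known rules (Daskalakis *et al.*, 2020) and unknown rules of limited complexity (Lee *et al.*, 2024). An arbitrary rule can be eliminated by conditioning on unordered responses, an idea of Kalbfleisch (1978) developed by Liang and Qin (2000) and Chan (2013). The closest results to ours are those of Ning *et al.* (2017) and Zhao *et al.* (2018), who penalized the resulting pairwise likelihood for a scalar response. Their analyses treat the signal strength as a constant, through bounds on the linear predictor or conditions on the Hessian. The same bilinear odds ratio arises in inverse optimal transport, where Andrade *et al.* (2024) proved support recovery with a sample size exponential in the size of the parameter. To our knowledge, it was not known whether such a deterioration is necessary for variable selection, or what its exponent is.

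We answer both questions for Gaussian errors with unknown within-subject covariance, under the design and growth conditions of Section 3. If two mean curves can be $\Delta$ error standard deviations apart, then in the worst case $n$ included subjects are worth about $ne^{-\Delta^2/2}$ randomly sampled ones, with a sharp constant $1/2$ when $s$ and $J$ diverge. Selection of small effects therefore breaks down at $\Delta\approx(2\log n)^{1/2}$. The reason is that a strong signal lets the response reveal the covariates, so that a rule based on the response can imitate a covariate effect. To reach this threshold we use a new loss, whose curvature does not decay exponentially with the signal.

Section 2 describes the procedure. Section 3 gives its oracle property and the lower bounds. Section 4 contains two examples, Section 5 returns to the yeast data, and Section 6 discusses limitations. All proofs are in the Appendix.

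## 2. Regularized Estimation Using gSCAD and Response Swapping

Write Model (1.1) as

$$y=\mu(x)+\varepsilon,\qquad \mu(x)=\beta_0+\sum_{k=1}^pB_kx_k,\qquad \varepsilon\sim N_J(0,\Sigma). \tag{2.1}$$

Here $x$ stacks the vectors $x_k\in\mathbb R^d$. For time-independent covariates, $d=1$ and $B_k=(\beta_k(t_1),\dots,\beta_k(t_J))^T$. For time-dependent covariates, $d=J$ and $B_k$ is the diagonal matrix with these entries. Define

$$\Theta_k=\Sigma^{-1}B_k,\qquad \Theta=(\Theta_1,\dots,\Theta_p),\qquad \rho_k=\|\Sigma^{-1/2}B_k\|,$$

where $\|\cdot\|$ is the Euclidean or Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. We call $\rho_k$ the effect size of covariate $k$. Identifying curves with their values at the observation times, we have $S=\{k:\Theta_k\neq0\}$. For $A=(A_1,\dots,A_p)$, let $\|A\|_{2,1}=\sum_k\|A_k\|$ and $\|A\|_{2,\infty}=\max_k\|A_k\|$.

Throughout, $P$ and $E$ refer to included subjects. For two independent included subjects $z=(x,y)$ and $z'=(x',y')$, put

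$$g=(y-y')(x-x')^T,\qquad h=\langle\Theta,g\rangle .$$

For a function $\psi$ of the pair, let $\psi^*$ be the same function with $y$ and $y'$ interchanged. Thus $g^*=-g$. The following identity underlies the pairwise likelihood, and holds whatever the rule $w$.

**Lemma 1.** *If $\psi\ge0$ or $E|\psi^*|<\infty$, then $E(e^{-h}\psi)=E\psi^*$.*

Let $U$ denote the average over pairs of distinct subjects. For a symmetric weight $\omega(z,z')\in[0,1]$ with $\omega^*=\omega$, consider the convex loss

$$\mathcal L_\omega(\Theta')=U\big[\omega\{e^{-\langle\Theta',g\rangle}-\langle\Theta',g\rangle\}\big]. \tag{2.2}$$

By Lemma 1, its gradient at $\Theta$ has mean zero, and its Hessian there has mean $E(\omega\,g\otimes g)$. The Hessian of the pairwise likelihood carries the extra factor $e^h/(1+e^h)^2$, which can be exponentially small. The price of removing this factor is the heavy tail of $e^{-h}$. We control it through $\omega$, by limiting both the contribution of each pair and the total contribution of each subject.

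**Remark 1.** The loss (2.2) applies the variational formula for Kullback–Leibler divergence (Nguyen *et al.*, 2010) to swapped and unswapped pairs. The factor $e^{-h}$ is a product of two importance weights, one for each subject. The sample size $e^{\Delta^2/2}$ then reflects the principle of Chatterjee and Diaconis (2018) that importance sampling needs a sample size exponential in the divergence.

### 2.1. Algorithm

Split the subjects into four parts of size $\lfloor n/4\rfloor$. The tuning parameters $Q,T,\lambda,a$ are specified in Section 2.2.

*Step 1:* Compute the sample covariance $\hat V$ of the responses in part 1, and replace every $y$ by $\hat V^{-1/2}y$.

*Step 2:* On part 2, with $\omega\equiv1$, let $\tilde\Theta$ minimize $\mathcal L_1(\Theta')+Q^{-4}\|\Theta'\|_{2,1}$. Put $\tilde h=\langle\tilde\Theta,g\rangle$.

*Step 3:* Let $\chi=1\{\|y-y'\|\le Q,\ |\tilde h|\le2\log T\}$. For any point $z$, let $\hat m(z)$ be the average of $\chi(z,z')e^{-\tilde h(z,z')}$ over the subjects $z'$ in part 3. Call $(x,y),(x',y'),(x,y'),(x',y)$ the *corners* of a pair, and set

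$$\omega=\chi\cdot1\{\hat m\le T\text{ at all four corners}\}.$$

*Step 4:* On part 4, start from $\Theta^{(0)}=0$ and perform $\lfloor\log_2s\rfloor+2$ iterations of

$$\Theta^{(\nu+1)}\in\arg\min_{\Theta'}\Big\{\mathcal L_\omega(\Theta')+\sum_kp_\lambda'(\|\Theta_k^{(\nu)}\|)\,\|\Theta'_k\|\Big\}, \tag{2.3}$$

where $p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ is the derivative of the SCAD penalty.

Let $\hat\Theta$ be $\hat V^{-1/2}$ times the last iterate, and let $\hat S=\{k:\hat\Theta_k\ne0\}$. If a step is undefined, return $\hat\Theta=0$. Each optimization problem is convex. Iteration (2.3) is the local linear approximation of Zou and Li (2008). The *oracle estimator* replaces Step 4 by minimization of $\mathcal L_\omega$ over matrices supported on $S$.

### 2.2. Selection of tuning parameters

Let $s\ge1$ and $\Delta$ be the upper bounds in Assumptions 3 and 4 below, and let $\delta\in[1/n,1/2]$ be an error probability. Put

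$$\gamma=1+\Delta,\qquad \ell=Jd+\log(p/\delta),\qquad Q=sJ\log(np),$$

and take

$$T=e^{(\Delta+C_1)^2/2},\qquad \lambda=C_2\gamma^5(T\ell/n)^{1/2},\qquad a=C_3\gamma^2. \tag{2.4}$$

These choices are made for the theory, and the powers of $\gamma$ and $Q$ are not optimized. They do not require knowledge of $w$, $\Sigma$ or the distribution of the covariates.

## 3. Large-sample Properties

We impose the following conditions, with fixed constants $\alpha>0$ and $M\ge1$.

*Assumption 1:* The population follows (2.1), with $\varepsilon$ independent of $x$ and $\Sigma$ positive definite. Given $(x,y)$, a subject is included with probability $w(y)$, where $w$ is measurable and has population mean at least $\alpha$. We observe $n$ independent included subjects.

*Assumption 2:* The entries of $x$ lie in $[-1,1]$. For every unit vector $v$,
$$E\{v^T(x-x')\}^2\ge1/M,\qquad E\{v^T(x-x')\}^4\le M.$$

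*Assumption 3:* $|S|\le s$.

*Assumption 4:* $\|\Sigma^{-1/2}\{\mu(x)-\mu(x')\}\|\le\Delta$ for all $x,x'$ in the support of the covariates.

The rule may be discontinuous and may vanish on large sets, and $\Sigma$ may be arbitrarily ill conditioned. For time-dependent covariates, Assumption 2 concerns their values at all times jointly. We first record what the data identify. Parts (a) and (b) are multivariate forms of facts familiar from the pairwise likelihood literature.

**Proposition 1.** *Under Assumptions 1 and 2, the following hold.*

*(a.) The distribution of an included subject determines $\Theta$, and hence $S$.*

*(b.) Suppose that the covariates are time-independent. For every $\Sigma'\succeq\Sigma$, the same distribution arises from error covariance $\Sigma'$ and coefficients $\Sigma'\Sigma^{-1}B_k$, with another population covariate distribution and another rule, whose inclusion rate may differ.*

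*(c.) Suppose that the covariates are time-dependent, that at each $t_j$ some $\beta_k(t_j)$ with $k\ge1$ is nonzero, and that the graph of nonzero entries of $\Sigma^{-1}$ is connected. Then $\beta_1,\dots,\beta_p$ are determined up to one common positive factor.*

The next theorem gives the oracle property. Its proof is in Appendix B.

**Theorem 1.** *There are constants $C_0,\dots,C_4$ and $n_0$, depending only on $\alpha$ and $M$, with the following property. Suppose that Assumptions 1–4 hold, that $n\ge n_0$, and that*

$$\Delta+C_0(\log Q)^{1/2}\le(2\log n)^{1/2}, \tag{3.1}$$

$$\min_{k\in S}\rho_k\ \ge\ r_n:=\exp\{\Delta^2/4+C_4(1+\Delta)\}\Big\{\frac{Jd+\log(p/\delta)}{n}\Big\}^{1/2}. \tag{3.2}$$

*Then, with the tuning (2.4) and with probability at least $1-\delta-C_4/\log n$,*

*(a.) $\hat S=S$, and $\hat\Theta$ equals the oracle estimator;*

*(b.) $\max_k\|\Sigma^{1/2}(\hat\Theta_k-\Theta_k)\|\le r_n$.*

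If $\Sigma$ is known from another source, part (b) shows that $\Sigma\hat\Theta_k$ estimates $B_k$ with Mahalanobis error at most $r_n$.

For the lower bounds, take $d=1$. Let $\mathcal P(\rho)$ be the set of models that satisfy Assumptions 1–4 and have $\rho_k\ge\rho$ for all $k\in S$. Define the minimax selection threshold

$$\rho^*=\inf\Big\{\rho>0:\ \inf_{\hat S}\sup_{\mathcal P(\rho)}P(\hat S\ne S)\le1/4\Big\},$$

where the inner infimum is over all procedures.

**Theorem 2.** *There are absolute constants $c,M_0>0$ such that the following hold when $\alpha\le1/2$, $M\ge M_0$ and $p\ge\max(s,5)$, even if $\Sigma$ is known.*

*(a.) $\rho^*\ge c\min\{\Delta,(\log p/n)^{1/2}\}$.*

*(b.) Let $K=\min(s,J,\Delta^2)$. If $K\ge20$ and $\Delta_0:=\Delta-4\Delta K^{-1/2}-5(\log K)^{1/2}>0$, then*

$$\rho^*\ge c\min\{1,\ n^{-1/2}e^{\Delta_0^2/4}\}.$$

*(c.) If $n$ is large, $\min(s,J)\ge5\log n$ and $\Delta\ge9\log n$, then $\rho^*\ge c$ even over the subclass in which each covariate is binary and, given all the others, takes each value with probability at least $1/4$.*

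In the construction for part (b), the population covariates are uncorrelated but nonlinearly related. Part (c) shows that a sufficiently strong signal also causes a breakdown when no covariate is close to being a function of the others. Together the two theorems locate the transition.

**Corollary 1.** *Let $d=1$, $\Delta\ge1$ and $p\ge\max(s,5)$, fix $\alpha\le1/2$ and $M\ge M_0$, and let $n\to\infty$.*

*(a.) If $\Delta$ is bounded, $J=O(\log p)$ and $Q\le n^{1/C_0^2}$, then $\rho^*\asymp(\log p/n)^{1/2}$.*

*(b.) If $sJ\log p=n^{o(1)}$, $\min(s,J)\to\infty$ and $\Delta^2/(2\log n)\to\tau$, then*

$$\rho^*=n^{-(1-\tau)/2+o(1)}\quad\text{for }\tau<1,\qquad\qquad\liminf\rho^*>0\quad\text{for }\tau>1.$$

*The procedure of Section 2 attains the rate in (a), and the rate in (b) for $\tau<1$.*

The lower bound in part (a) already holds for a random sample. In that regime an arbitrary unknown rule therefore costs only a constant factor.

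## 4. Two Examples

*Least squares can fail with a moderate signal.* Let $J=1$, let $x_1$ be uniform on $\{-1,0,1\}$, and let $x_2=x_1^2$. Suppose that $y=x_1+\varepsilon$ with standard normal error, and that subjects are included when $y>0$. Then
$$E(y\mid x)=b(x_1),\qquad b(u)=u+\phi(u)/\Phi(u),$$
where $\phi$ and $\Phi$ are the standard normal density and distribution function. The regression on $(1,x_1,x_2)$ is saturated, so the coefficient of $x_2$ converges to $\{b(1)+b(-1)\}/2-b(0)\approx0.11$. The SCAD penalty with fixed $a$ vanishes uniformly as $\lambda\to0$. Penalized least squares thus selects the irrelevant $x_2$ with probability tending to one. Theorem 1 applies to this example.

*A moment condition on the errors is not enough.* Keep the same covariates. Let $\varepsilon$ be integer valued, with probabilities $f(j)\propto2^{-|j|}$, and let $y=x_1/3+\theta x_2+\varepsilon$ for $\theta\in\{0,1\}$. The fractional part of $y$ determines $x$, so $f_\theta=f(y-x_1/3-\theta x_2)$ is a function of $y$ alone. The rules $w_\theta=\min(f_0,f_1)/f_\theta\ge1/2$ give identical distributions for the included subjects. Hence $S$ is not identified under the finite-variance assumption of Wang and Li (2007), and some restriction on the error distribution is needed.

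## 5. Implications for Yeast Cell Cycle Gene Expression Data

Wang and Li (2007) related $J=18$ expression measurements to the binding probabilities of $p=96$ transcription factors, using about 5% of the genes, and selected 71 factors. We have not reanalyzed these data. If the choice of genes is idealized by Assumption 1, our results bear on that analysis in three ways.

First, the permutation check in that paper cannot detect the bias considered here. Permutation imitates the case in which all coefficients vanish, and in that case inclusion based on $y$ leaves $x$ and $y$ independent. The false selection in Section 4 is caused by the presence of a true effect.

Second, the binding probabilities are time-independent. By Proposition 1, the included genes identify the list of relevant factors, but the shapes of the coefficient curves require further information.

Third, the advantage of retaining the excluded genes, or recording the rule that excluded them, can be greatest when the signal is strong. By Theorem 2, no method can uniformly make up for the loss of this information.

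## 6. Discussion

We have determined the exponent of the worst-case cost of an unknown response-dependent inclusion rule for variable selection, under the conditions of Corollary 1. It is attained by a short sequence of convex programs that never estimate the rule.

The upper bound requires Gaussian errors and common observation times, and its tuning uses bounds on $s$ and $\Delta$. It makes no use of the smoothness of the coefficient curves, and we do not claim that its dependence on $J$ is optimal. The constant in the transition is proved sharp only when $s$ and $J$ diverge, and particular designs may be much easier than the worst case. Subject-specific observation times and data-driven tuning are natural next problems.

## References

Andrade F, Peyré G and Poon C (2024): Sparsistency for inverse optimal transport. *International Conference on Learning Representations*.

Chan KCG (2013): Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. *Biometrika*, 100: 269-276.

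Chatterjee S and Diaconis P (2018): The sample size required in importance sampling. *Annals of Applied Probability*, 28: 1099-1135.

Daskalakis C, Rohatgi D and Zampetakis M (2020): Truncated linear regression in high dimensions. *Advances in Neural Information Processing Systems*, 33.

Fan J and Li R (2001): Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96: 1348-1360.

Fan J, Liu H, Sun Q and Zhang T (2018): I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *Annals of Statistics*, 46: 814-841.

Fan Z and Reimherr M (2017): High-dimensional adaptive function-on-scalar regression. *Econometrics and Statistics*, 1: 167-183.

Giné E, Latała R and Zinn J (2000): Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 13-38. Birkhäuser.

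Hastie T and Tibshirani R (1993): Varying-coefficient models. *Journal of the Royal Statistical Society B*, 55: 757-796.

Houdré C and Reynaud-Bouret P (2003): Exponential inequalities, with constants, for U-statistics of order two. *Stochastic Inequalities and Applications*, 55-69. Birkhäuser.

Kalbfleisch JD (1978): Likelihood methods and nonparametric tests. *Journal of the American Statistical Association*, 73: 167-170.

Klopp O and Pensky M (2015): Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Annals of Statistics*, 43: 1273-1299.

Law M and Ritov Y (2021): High-dimensional varying coefficient models with functional random effects. arXiv:2110.06426.

Lee JH, Mehrotra A and Zampetakis M (2024): Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. *IEEE Symposium on Foundations of Computer Science*.

Liang KY and Qin J (2000): Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society B*, 62: 773-786.

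Nguyen X, Wainwright MJ and Jordan MI (2010): Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56: 5847-5861.

Ning Y, Zhao T and Liu H (2017): A likelihood ratio framework for high-dimensional semiparametric regression. *Annals of Statistics*, 45: 2299-2327.

Shah RD and Peters J (2020): The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48: 1514-1538.

Vershynin R (2018): *High-Dimensional Probability*. Cambridge University Press.

Wang L and Li H (2007): Variable selection for nonparametric varying-coefficient models for analysis of repeated measurements. *UPenn Biostatistics Working Papers*, Paper 20.

Wang L, Li H and Huang JZ (2008): Variable selection in nonparametric varying-coefficient models for analysis of repeated measurements. *Journal of the American Statistical Association*, 103: 1556-1569.

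Wei F, Huang J and Li H (2011): Variable selection and estimation in high-dimensional varying-coefficient models. *Statistica Sinica*, 21: 1515-1540.

Zhang T (2013): Multi-stage convex relaxation for feature selection. *Bernoulli*, 19: 2277-2293.

Zhao J, Yang Y and Ning Y (2018): Penalized pairwise pseudo likelihood for variable selection with nonignorable missing data. *Statistica Sinica*, 28: 2125-2148.

Zou H and Li R (2008): One-step sparse estimates in nonconcave penalized likelihood models. *Annals of Statistics*, 36: 1509-1533.

## Appendix

### Appendix A. Lemmas and proofs

In Appendices A and B, $c$ and $C$ are positive constants depending only on $\alpha$ and $M$. The law of an included subject satisfies

$$P\le\alpha^{-1}P_{\rm pop}, \tag{A.1}$$

where $P_{\rm pop}$ is the population law. Let $\phi_\Sigma$ be the error density and let $\alpha(x)>0$ be the inclusion probability given $x$. Under $P$, the conditional density of $y$ is

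$$f_x(y)=w(y)\,\phi_\Sigma\{y-\mu(x)\}/\alpha(x).$$

**Proof of Lemma 1:** All the densities $f_x$ are positive on the same set. On that set, $w$ and $\alpha(\cdot)$ cancel in the ratio

$$\frac{f_{x'}(y)}{f_x(y)}\cdot\frac{f_x(y')}{f_{x'}(y')}=\exp[-(y-y')^T\Sigma^{-1}\{\mu(x)-\mu(x')\}]=e^{-h}. \tag{A.2}$$

Given $x$ and $x'$, this is the density of the swapped responses with respect to the unswapped ones. □

**Lemma 2.** *Under Assumptions 1, 2 and 4, the following hold with $\eta=1/(16M^3)$, for every $J\times pd$ matrix $A$.*

*(a.) $E\langle A,g\rangle^2\le C\gamma^2\|\Sigma^{1/2}A\|^2$.*

*(b.) $E(1_G\langle A,g\rangle^2)\ge c\|\Sigma^{1/2}A\|^2$ for every event $G$ with $P(G)\ge1-\eta$.*

*(c.) $P\{f_x(y)/f_{x'}(y)>e^{(\Delta+u)^2/2}\}\le2\alpha^{-1}e^{-u^2/2}$ for $u\ge0$.*

**Proof of Lemma 2:** We may assume $\|\Sigma^{1/2}A\|=1$. Let $R=\|\Sigma^{1/2}A(x-x')\|$. Applying Assumption 2 to the rows of $\Sigma^{1/2}A$, together with Minkowski's inequality, gives $ER^2\ge1/M$ and $ER^4\le M$. By the Paley–Zygmund inequality, $P\{R^2\ge1/(2M)\}\ge4\eta$.

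Write $\langle A,g\rangle=R\zeta$, with $\zeta=0$ when $R=0$. For two population subjects, given covariates with $R>0$, $\zeta$ is normal with variance 2 and mean at most $\Delta$ in absolute value. By (A.1),
$$E\zeta^4\le C\gamma^4,\qquad P(R>0,\ |\zeta|\le\alpha^2\eta)\le\eta.$$
Part (a) follows from the Cauchy–Schwarz inequality. Part (b) follows because, with probability at least $2\eta$, the event $G$ occurs, $R^2\ge1/(2M)$ and $|\zeta|>\alpha^2\eta$.

For (c), note that

$$\log\frac{f_x(y)}{f_{x'}(y)}\le\{\mu(x)-\mu(x')\}^T\Sigma^{-1}\varepsilon+\frac{\Delta^2}2-\log\alpha(x).$$

Conditioning on $x'$ and using (A.1), the first term exceeds $\Delta u$ with probability at most $\alpha^{-1}e^{-u^2/2}$. The included covariates have density at most $\alpha(x)/\alpha$ with respect to the population covariates. Hence $P\{\alpha(x)<e^{-u^2/2}\}\le\alpha^{-1}e^{-u^2/2}$. □

The next lemma explains the two truncation levels in Step 3. A pair may carry weight $T^2$ while the effective sample size remains $n/T$. Call a symmetric kernel $W\ge0$ *$T$-regular*, for $T\ge1$, if it vanishes when $\|y-y'\|>Q$ and

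$$W\le T^2,\qquad \sup_zE(W\mid z)\le T,\qquad EW\le1.$$

**Lemma 3.** *Let $W$ be $T$-regular, and let $U$ be the pair average over one part of the sample.*

*(a.) Suppose that $\psi$ is symmetric, $|\psi|\le F$ on $\{W>0\}$, and $1\le t\le n/T$. With probability at least $1-Ce^{-t}$,*

$$|(U-E)(W\psi)|\le C\{E(W\psi^2)\,Tt/n\}^{1/2}+CFTt/n.$$

*(b.) Suppose that $T\le4nQ^{-60}$ and $n$ is large. With probability at least $1-1/n$, we have $U(W)\le2$, and every block of $(U-E)(Wg)$ and of $(U-E)(Wg\otimes g)$ has Frobenius norm at most $Q^{-20}$.*

**Proof of Lemma 3:** Use the Hoeffding decomposition of $\Psi=W\psi$. The function $\Psi_1(z)=E(\Psi\mid z)$ is bounded by $FT$. By the Cauchy–Schwarz inequality, $E\Psi_1^2\le TE(W\psi^2)$. Bernstein's inequality gives the stated bound for the linear part.

For the degenerate part we use the inequality of Giné *et al.* (2000), in the undecoupled form of Houdré and Reynaud-Bouret (2003). For a bounded symmetric kernel $\Psi$ and $t\ge1$, it bounds that part, with probability at least $1-Ce^{-t}$, by

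$$C\Big[(E\Psi^2)^{1/2}\,\frac tn+\{\sup_zE(\Psi^2\mid z)\}^{1/2}\Big(\frac tn\Big)^{3/2}+\sup|\Psi|\Big(\frac tn\Big)^2\Big].$$

The three coefficients are at most $FT$, $FT^{3/2}$ and $FT^2$. Since $Tt/n\le1$, this proves (a).

For (b), apply (a) with $F=4Q^2$ and $t=CQ$ to $\psi=1$, to each entry of $g$, and to each product of two entries. The logarithm of the number of these functions is $O(Q)$. All the deviations are at most $Q^{-27}$, and a block has at most $Q^4$ entries. □

The last lemma is a deterministic argument of the kind used by Zhang (2013) and Fan *et al.* (2018).

**Lemma 4.** *Let $\mathcal L$ be convex and differentiable, and let $\Theta^\circ$ be supported on $S$. Suppose that*

$$\mathcal L(\Theta^\circ+A)-\mathcal L(\Theta^\circ)-\langle\nabla\mathcal L(\Theta^\circ),A\rangle\ge\kappa\|A\|^2\quad\text{whenever }\|A\|_{2,1}\le\min(r,\,9s^{1/2}\|A\|). \tag{A.3}$$

*Suppose also that $\|\nabla\mathcal L(\Theta^\circ)\|_{2,\infty}\le\lambda/4$ and $0<18s\lambda/\kappa<r$. Let $\lambda_k\in[0,\lambda]$, and let $D$ be a set of at most $s$ indices such that*

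- *$\lambda_k\ge\lambda/2$ for $k\notin S\cup D$;*
- *$\lambda_k=0$ and $\nabla_k\mathcal L(\Theta^\circ)=0$ for $k\in S\setminus D$.*

*Then $\mathcal L(\Theta')+\sum_k\lambda_k\|\Theta_k'\|$ has a minimizer, and every minimizer $\Theta^\circ+A$ satisfies*

$$\|A\|\le2\lambda|D|^{1/2}/\kappa,\qquad\|A\|_{2,1}\le18s\lambda/\kappa.$$

**Proof of Lemma 4:** Let $\mathcal A$ be the set of $A$ for which the objective at $\Theta^\circ+A$ is no larger than at $\Theta^\circ$. It is closed and convex, and contains 0. Denote the left side of (A.3) by $\mathcal B(A)\ge0$. On $\mathcal A$,

$$\mathcal B(A)+\frac\lambda4\sum_{k\notin S\cup D}\|A_k\|\le\frac{5\lambda}4\sum_{k\in D}\|A_k\|.$$

Hence $\|A\|_{2,1}\le6(2s)^{1/2}\|A\|\le9s^{1/2}\|A\|$. If also $\|A\|_{2,1}\le r$, then (A.3) gives both asserted bounds, so $\|A\|_{2,1}<r$. By convexity, all of $\mathcal A$ lies inside the ball of radius $r$. It is therefore compact, and the result follows. □

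**Proof of Proposition 1:** (a) The law $P$ determines the density ratio (A.2), and hence $\langle\Theta,g\rangle$ almost surely. Lemma 2(b), which does not use Assumption 4, shows that this determines $\Theta$.

(b) Put $\mu'=\Sigma'\Sigma^{-1}\mu$ and
$$w'(y)=w(y)\exp\{-y^T(\Sigma^{-1}-\Sigma'^{-1})y/2\}\in[0,1].$$
The ratio of $w(y)\phi_\Sigma(y-\mu)$ to $w'(y)\phi_{\Sigma'}(y-\mu')$ is a bounded positive function of $x$ alone. Absorb it into the population covariate distribution.

(c) Let $\Omega=\Sigma^{-1}$. If another model has the same $\Theta$, then $\Omega'_{ij}\beta_k'(t_j)=\Omega_{ij}\beta_k(t_j)$ for all $i,j,k$. Taking $i=j$ gives $\beta'_k(t_j)=c_j\beta_k(t_j)$ with $c_j=\Omega_{jj}/\Omega'_{jj}>0$. It follows that $\Omega'_{ij}=\Omega_{ij}/c_j$. Symmetry forces $c_i=c_j$ whenever $\Omega_{ij}\ne0$, so all the $c_j$ are equal. □

### Appendix B. Proof of Theorem 1

We follow the four steps of the algorithm, conditioning each time on the earlier parts of the sample. Put
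$$T_0=\exp[\{\Delta+(32\log Q)^{1/2}\}^2/2].$$
Once $C_1$ has been fixed below, take $C_0=\max(C_1,6)+11$. For large $n$, condition (3.1) then gives

$$\max(T,T_0)\le nQ^{-60},\qquad s\gamma^2\le CQ,\qquad\ell\le2Q^2,\qquad\lambda\le Q^{-15}. \tag{B.1}$$

*Standardization.* By (A.1) and Assumption 4, the centered version of $\Sigma^{-1/2}y$ has sub-Gaussian norm at most $C\gamma$. Its projections on unit vectors have densities bounded by $1/\alpha$, and hence variances at least $c$. With probability at least $1-C/n$, its sample covariance is within $C\gamma^2\{(J+\log n)/n\}^{1/2}=o(1)$ of its covariance in operator norm (Vershynin, 2018, Section 4.7). Thus $c\Sigma\preceq\hat V\preceq C\gamma^2\Sigma$.

The transformation in Step 1 preserves the assumptions, the effect sizes and the error measure in part (b). We work in the new coordinates, in which

$$c\gamma^{-2}I\preceq\Sigma\preceq CI.$$

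By (A.1), $E\|y-y'\|^2\le CQ$ and $P(\|y-y'\|>Q)\le Ce^{-cQ^2}$. Also,

$$\|g\|_{2,\infty}\le2d^{1/2}\|y-y'\|,\quad\text{which is at most }Q^2\text{ when }\|y-y'\|\le Q. \tag{B.2}$$

*The pilot estimator.* Let $I_Q=1\{\|y-y'\|\le Q\}$. Let $I_0$ indicate that $I_Q=1$ and that both factors on the left of (A.2) are at most $T_0$. The kernel $W_0=I_0e^{-h}$ is $T_0$-regular, because the second factor has conditional mean one given $z$. The kernel $I_Q$ is also $T_0$-regular. Lemma 2(c) gives $P(I_0^*=0)\le CQ^{-16}$.

The gradient $\nabla\mathcal L_1(\Theta)=-U\{(1+e^{-h})g\}$ has mean zero. Write $1+e^{-h}=I_Q+W_0+R_0$, where $R_0\ge0$. By Lemma 1, (B.2) and the Cauchy–Schwarz inequality,

$$E(R_0\|g\|_{2,\infty})\le2E\{(1-I_0^*)\|g\|_{2,\infty}\}\le CQ^{-7}.$$

Apply Markov's inequality to this remainder, and Lemma 3(b) to $I_Q$ and $W_0$. With probability at least $1-C/\log n$, we obtain $\|\nabla\mathcal L_1(\Theta)\|_{2,\infty}\le Q^{-4}/4$.

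The function $e^{-u}-1+u$ is nonnegative, and is at least $u^2/3$ for $|u|\le1$. For $\|A\|_{2,1}\le Q^{-2}$, the left side of (A.3) for $\mathcal L_1$ at $\Theta$ is therefore at least

$$\tfrac13U(W_0\langle A,g\rangle^2)\ge\tfrac13\big\{E(I_0^*\langle A,g\rangle^2)-Q^{-20}\|A\|_{2,1}^2\big\}.$$

By Lemma 2(b), condition (A.3) holds with $\kappa=c\gamma^{-2}$ and $r=Q^{-2}$. Lemma 4, with $D=S$ and penalty level $Q^{-4}$, gives $\|\tilde\Theta-\Theta\|_{2,1}\le CQ^{-3}$. By (B.2),

$$|\tilde h-h|\le\log2\quad\text{whenever }\|y-y'\|\le Q. \tag{B.3}$$

*The weights.* Let $m(z)=E(\chi e^{-\tilde h}\mid z)$. The terms averaged in $\hat m(z)$ lie in $[0,T^2]$. For each fixed $z$, Chernoff's inequalities give

$$P\{\hat m(z)\le T\}\le e^{-cn/T}\ \text{ if }m(z)>2T,\qquad P\{\hat m(z)>T\}\le e^{-cn/T}\ \text{ if }m(z)\le T/2. \tag{B.4}$$

Define
$$\bar\omega=\omega\cdot1\{m\le2T\text{ at all four corners}\}.$$
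The pairs in part 4 have at most $n^2$ distinct corners, and these are independent of part 3. By (B.1) and (B.4), $\omega=\bar\omega$ on all these pairs with probability at least $1-1/n$. It therefore suffices to study $\mathcal L=\mathcal L_{\bar\omega}$.

Given parts 1–3, $\bar\omega$ is a fixed symmetric kernel with $\bar\omega^*=\bar\omega$. By (B.3), $W=\bar\omega e^{-h}$ satisfies $W\le2T^2$ and $E(W\mid z)\le4T$. Hence $W$ and $\bar\omega$ are both $4T$-regular.

We next show that $\bar\omega$ keeps most pairs. Let $\bar f$ be the marginal density of $y$ under $P$. By (A.2),

$$\bar m(x,y):=E(e^{-h}\mid z)=\bar f(y)/f_x(y).$$

Consequently,

$$m\le2\bar m,\qquad E\bar m(x,y)=1,\qquad\bar m(x',y)=\bar m(x,y)\frac{f_x(y)}{f_{x'}(y)}.$$

Choose $u$ with $2\alpha^{-1}e^{-u^2/2}=\eta/16$. Then choose $C_1$ so that $T\ge(64/\eta)e^{(\Delta+u)^2/2}$ for every $\Delta\ge0$. By Markov's inequality and Lemma 2(c), outside an event of probability $\eta/4$ we have

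$$\bar m(z),\ \bar m(z')\le\frac{16}\eta,\qquad\frac{f_x(y)}{f_{x'}(y)},\ \frac{f_{x'}(y')}{f_x(y')}\le e^{(\Delta+u)^2/2}.$$

These inequalities imply that $m\le T/2$ at all four corners and that $e^h\le T^2/2$. Each of the events $e^{-h}>T^2/2$ and $\|y-y'\|>Q$ has probability at most $\eta/4$.

Finally, consider the event that some corner has $m\le T/2$ and $\hat m>T$. By (B.4), Fubini's theorem and Markov's inequality, its conditional probability given part 3 is at most $\eta/4$, except with probability $1/n$ over part 3. Outside these four events, $\bar\omega=1$ by (B.3). Thus $P(\bar\omega=1)\ge1-\eta$.

Lemmas 1 and 2 now show that $H=E(Wg\otimes g)=E(\bar\omega\,g\otimes g)$ satisfies

$$c\gamma^{-2}I\preceq H\preceq C\gamma^2I. \tag{B.5}$$

*The oracle estimator.* If $\|\Theta'-\Theta\|_{2,1}\le Q^{-12}$, then (B.2) gives $|e^{-\langle\Theta'-\Theta,g\rangle}-1|\le2Q^{-10}$ on $\{W>0\}$. On the event of Lemma 3(b), it follows that throughout this ball

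$$\text{every block of }\nabla^2\mathcal L(\Theta')-H\text{ has norm at most }5Q^{-6}. \tag{B.6}$$

By Taylor's theorem, (B.5) and (B.6), condition (A.3) holds with $\kappa=c\gamma^{-2}$ and $r=Q^{-12}/2$ at every base point within $\|\cdot\|_{2,1}$-distance $r$ of $\Theta$.

The score $\xi=\nabla\mathcal L(\Theta)=-U\{(\bar\omega+W)g\}$ has mean zero by Lemma 1. Put $\sigma_n=(T\ell/n)^{1/2}$. Let $v$ be a fixed matrix with at most $s+1$ nonzero blocks. Apply Lemma 3(a) to $\psi=\langle v,g\rangle$, with $F=Q^3\|v\|$ and $t=C\ell$. By Lemma 2(a) and (B.1),

$$|\langle v,\xi\rangle|\le C\gamma\sigma_n\|v\| \tag{B.7}$$

with probability at least $1-Ce^{-t}$.

For a matrix $e$ supported on block $k$, define

$$v_e=H_{SS}^{-1}e\quad(k\in S),\qquad v_e=e-H_{SS}^{-1}H_{Sk}e\quad(k\notin S),$$

where terms indexed by $S$ are extended by zero. The map $e\mapsto v_e$ is linear, and $\|v_e\|\le C\gamma^4\|e\|$. Apply (B.7) to $e$ and to $v_e$, with $e$ ranging over a $1/2$-net of the unit sphere of each block. There are at most $p5^{Jd}$ net points. With probability at least $1-\delta$,

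$$\|\xi\|_{2,\infty}\le C\gamma\sigma_n,\qquad\max_k\sup_{\|e\|=1}|\langle v_e,\xi\rangle|\le C\gamma^5\sigma_n. \tag{B.8}$$

Now apply Lemma 4 to the restriction of $\mathcal L$ to the blocks in $S$, with base point $\Theta$, $D=S$, all $\lambda_k=0$, and $C\gamma\sigma_n$ in place of $\lambda$. It shows that an oracle estimator $\Theta^\circ=\Theta+A$ exists and that $\|A\|_{2,1}\le CQ\gamma\sigma_n<r$. By (B.6),

$$\nabla\mathcal L(\Theta^\circ)=\xi+HA+R_1,\qquad\|R_1\|_{2,\infty}\le CQ^{-5}\gamma\sigma_n.$$

Take the inner product with $v_e$. Since $\nabla_S\mathcal L(\Theta^\circ)=0$ and $A$ is supported on $S$,

$$\langle e,A\rangle=-\langle v_e,\xi+R_1\rangle\quad(k\in S),\qquad\langle e,\nabla\mathcal L(\Theta^\circ)\rangle=\langle v_e,\xi+R_1\rangle\quad(k\notin S).$$

For unit $e$ we have $\|v_e\|_{2,1}\le CQ^2$. Hence (B.8) gives, for $C_2$ large enough,

$$\|\Theta^\circ-\Theta\|_{2,\infty}\le\lambda/4,\qquad\|\nabla\mathcal L(\Theta^\circ)\|_{2,\infty}\le\lambda/4. \tag{B.9}$$

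*The iteration.* Choose $C_3$ so that $a>2$ and $a\kappa\ge6$. We have $\rho_k=\|\Sigma^{1/2}\Theta_k\|\le C\|\Theta_k\|$ and

$$a\lambda=C_2C_3\gamma^7\sigma_n\le e^{\Delta^2/4+C\gamma}(\ell/n)^{1/2}.$$

For $C_4$ large enough, (3.2) and (B.9) therefore imply $\|\Theta^\circ_k\|\ge2a\lambda$ for all $k\in S$.

Let $D_\nu=\{k:\|\Theta^{(\nu)}_k-\Theta_k^\circ\|>a\lambda/2\}$, so that $D_0=S$. The penalty weights in (2.3) vanish on $S\setminus D_\nu$, and are at least $\lambda/2$ outside $S\cup D_\nu$. If $|D_\nu|\le s$, Lemma 4 gives

$$\|\Theta^{(\nu+1)}-\Theta^\circ\|\le2\lambda|D_\nu|^{1/2}/\kappa,\qquad\text{and so}\qquad|D_{\nu+1}|\le\frac{16|D_\nu|}{(a\kappa)^2}\le\frac{|D_\nu|}2.$$

Thus $D_\nu$ is empty for $\nu=\lfloor\log_2s\rfloor+1$, and the next iterate equals $\Theta^\circ$. This proves (a), and (b) follows from (B.9). The failure probabilities sum to at most $\delta+C/\log n$. □

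### Appendix C. Proof of Theorem 2

We take $\Sigma=I$. Multiplying the responses by $\Sigma^{1/2}$ transfers the constructions to any other covariance. Unspecified covariates are independent random signs, and unspecified response coordinates are pure noise. Constants are now absolute.

*Part (a).* Take $w\equiv1$. In model $k=1,\dots,p$, let the first response coordinate have mean $\rho x_k$, where $\rho\le\Delta/2$. The Kullback–Leibler divergence of each sample law from the law with no effect is $n\rho^2/2$. If $n\rho^2\le(\log p)/2$, Fano's inequality gives an error probability of at least $3/4-\log2/\log p>1/4$.

*Part (b).* We first construct uncorrelated covariates whose possible values are nearly equidistant. Choose a prime $q\in(K/4,K/2]$. Give each subject a type $\iota=(\iota_1,\iota_2)$, uniform on $\mathbb Z_q^2$. Its first $2q-2$ covariates are the real and imaginary parts of

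$$e_j=\exp\{2\pi\mathrm i(\iota_1j+\iota_2j^2)/q\},\qquad j=1,\dots,q-1.$$

In the population, the $e_j$ are orthonormal, and $e_j$ and $e_je_k$ have mean zero. The product $e_je_k\bar e_l\bar e_m$ has mean zero unless $\{j,k\}=\{l,m\}$ as multisets. Hence every unit linear combination of these covariates has mean zero, variance $1/2$ and fourth moment at most 2.

A quadratic Gauss sum has modulus $q^{1/2}$, and a nontrivial linear character sums to zero. The squared distance between the covariate vectors of two distinct types therefore lies in $[2q-2q^{1/2},\,2q+2q^{1/2}]$.

Call the last of these covariates $v_\iota$. Let the first $2q-3$ response coordinates, denoted $y^{(1)}$, have mean $\nu_\iota$ equal to $b$ times the other $2q-3$ covariates, where

$$b=(\Delta-1)/(2q+2q^{1/2})^{1/2}\ge1/2.$$

For distinct types,

$$\Delta_1:=(\Delta-1)(1-2q^{-1/2})^{1/2}\le\|\nu_\iota-\nu_{\iota'}\|\le\Delta-1.$$

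In model $\theta\in\{0,1\}$, let the next response coordinate $y_0$ have mean $\theta\rho v_\iota$, where $\rho\le1/2$. The two models have different supports. Both satisfy Assumptions 3 and 4, and all their nonzero effect sizes are at least $\rho$.

The inclusion rules will decode the type from $y^{(1)}$ and then cancel the difference in $y_0$. Put $u=2(\log2q)^{1/2}$, so that $e^{u^2/2}=4q^2$ and $\Delta_1-2u\ge\Delta_0>0$. Define

$$G_\iota=\{y^{(1)}:\ \langle y^{(1)}-\nu_\iota,\ \nu_{\iota'}-\nu_\iota\rangle\le u\|\nu_{\iota'}-\nu_\iota\|\ \text{ for all }\iota'\}.$$

These sets are disjoint, since $\Delta_1>2u$. A population subject of type $\iota$ falls in $G_\iota$ with probability at least $1-q^2e^{-u^2/2}=3/4$. It falls in one of the other sets with probability at most

$$q^2e^{-(\Delta_1-u)^2/2}\le e^{-\Delta_1(\Delta_1-2u)/2}\le e^{-\Delta_0^2/2}. \tag{C.1}$$

Let $w_\theta=0$ outside these sets, and let

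$$w_\theta(y)=\frac{\min\{\phi(y_0),\ \phi(y_0-\rho v_{\iota'})\}}{\phi(y_0-\theta\rho v_{\iota'})}\qquad\text{for }y^{(1)}\in G_{\iota'}.$$

Every type is included with probability at least $(3/4)\cdot2\Phi(-1/4)>1/2$. Inclusion thus changes the covariate probabilities by a factor between $1/2$ and 2. Assumptions 1 and 2 follow, with an absolute constant $M_0$.

For a subject of type $\iota$ with $y^{(1)}\in G_{\iota'}$, put $F_\theta(y_0)=w_\theta(y)\phi(y_0-\theta\rho v_\iota)$. If $\iota'=\iota$, then $F_0=F_1$. Otherwise $F_0\le\phi$ and $|\log(F_1/F_0)|\le\rho(2|y_0|+1)$, so

$$\int(F_1^{1/2}-F_0^{1/2})^2\,dy_0\le C\rho^2.$$

By (C.1), the squared Hellinger distance between the two unnormalized laws of an included subject is at most $C\rho^2e^{-\Delta_0^2/2}$. Both laws have mass at least $1/2$, so normalization changes this bound by at most a constant factor.

Take $\rho=c\min(1,n^{-1/2}e^{\Delta_0^2/4})$ with $c$ small. The total variation distance between the two sample laws is then at most $1/4$. Every procedure errs with probability at least $3/8$ under one of the two models.

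*Part (c).* We hide a confounder in a random function of the covariates, in the spirit of Shah and Peters (2020). Let $L=\lceil3\log_2n\rceil$. Let the first $L$ covariates form a uniform vector $X\in\{\pm1\}^L$, and call the next covariate $V\in\{\pm1\}$. Give the first $L$ response coordinates the mean $2(\log n)^{1/2}X$. Their sign vector $\hat X$ differs from $X$ with probability at most $L/n^2$. Call the next response coordinate $y_0$.

In the alternative model, $V$ is an independent random sign, $y_0$ has mean $\rho V$, and $w=1\{|y_0|\le2\}$. Let $\varphi_v$ be the density of $y_0$ given $V=v$ among included subjects, and put

$$\psi_v=\tfrac32\varphi_v-\tfrac12\varphi_{-v}.$$

For a small absolute constant $\rho>0$, $\psi_v$ is a probability density bounded by $2\phi$.

For each function $\Gamma:\{\pm1\}^L\to\{\pm1\}$, define a null model as follows. Given $X$, the covariate $V$ equals $\Gamma(X)$ with probability $3/4$. The coordinate $y_0$ has mean zero, and

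$$w(y)=\psi_{\Gamma(\hat X)}(y_0)/\{2\phi(y_0)\}.$$

Given the covariates and all other response coordinates, the inclusion probability is exactly $1/2$. In all these models the covariate probabilities are between $1/2$ and $3/2$ times the uniform ones. For large $n$ we also have $L+1\le5\log n$ and $4(L\log n)^{1/2}+2\rho\le9\log n$. All the models therefore belong to the stated subclass of $\mathcal P(\rho)$.

Choose $\Gamma$ uniformly at random. Replacing $\hat X$ by $X$ in the rule changes the sample law by at most $L/n$ in total variation. The $n$ values of $X$ are distinct except with probability $n^22^{-L}\le1/n$, and then the signs $\Gamma(X_i)$ are independent and uniform. In that case the $V_i$ are independent random signs, and $y_0$ given $V=v$ has density

$$\tfrac34\psi_v+\tfrac14\psi_{-v}=\varphi_v,$$

exactly as under the alternative. The mixture of null sample laws is thus within $(L+1)/n$ of the alternative in total variation. The maximal error probability of every procedure is at least $1/2-o(1)$. □

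### Appendix D. Proof of Corollary 1

In part (a), and in part (b) with $\tau<1$, condition (3.1) holds for large $n$. Theorem 1 with $\delta=1/8$ gives $\rho^*\le r_n$. This bound is $O\{(\log p/n)^{1/2}\}$ in part (a) and $n^{-(1-\tau)/2+o(1)}$ in part (b).

Theorem 2(a) gives the lower bound in part (a), and in part (b) when $\tau=0$. If $\tau>0$, then $K\to\infty$ and $\log K\le2\log\Delta$, so $\Delta_0/\Delta\to1$. Theorem 2(b) then gives

$$\rho^*\ge c\min\{1,\ n^{-(1-\tau)/2+o(1)}\},$$

which proves the remaining assertions. □
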